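# The Storage Capacity of Distributed Dynamic Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear associative memory (AM) with $d$-dimensional keys stores about $2d$ random binary associations if it is fitted with all the data at hand. In a distributed dynamic associative memory (DDAM), the data are streamed to different agents, whose storage or links may be far smaller than $d^2$ bits. We determine what can be stored in this regime, optimizing over all write rules and protocols. With $p\ge2$ passes over the data and between $d\ln^2 d$ and $d^{2-\gamma}$ bits of state, the error-free capacity is

$$(1+o(1))\,\frac{d\,\ln^{(p+1)}d}{2\ln^{(p)}d},$$

where $\ln^{(p)}$ is the $p$-fold logarithm. The same formula holds for one pass with $d^{1+o(1)}$ bits. Storing $\alpha d$ associations, for any fixed $\alpha\in(0,2)$, takes $(1+o(1))\log^* d$ passes. If the agents keep their own data, it takes $D(\log^* d+O(1))$ communication rounds, where $D$ is the largest distance between relevant agents. We also find the exact minimal squared recall error in one pass, for every interest matrix. For uniform interest it equals $(\sqrt{1+\alpha^2}-1)/\alpha$.

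## I. Introduction

### A. Context and Motivation

Linear attention layers such as DeltaNet [2] write key–value pairs into a linear map and later retrieve a value by applying the map to its key. Wang, Zecchin and Simeone [1] introduced DDAM, in which each agent of a network must recall its own past pairs and those of selected peers. They bound the regret of a tree-based gradient protocol.

Regret scores the memory on a pair *before* that pair is written, so it measures prediction. It does not say how many earlier pairs can be retrieved. Indeed, if values are independent of isotropic Gaussian keys, the zero memory minimizes the expected online squared loss and recalls nothing.

This paper studies recall itself. The obstacle is interference: every write disturbs earlier associations. Undoing the disturbance by linear algebra requires the keys or their covariance, which means order $d^2$ numbers. We ask what can be achieved with fewer.

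### B. State of the Art

**Capacity with full information:** A linear threshold read-out stores $(2+o(1))d$ random associations [3], with a positive margin at every smaller load [4], [5]. Sharp thresholds for top-1 retrieval are studied in [6], [7]. These results concern the existence of a good memory and place no limit on how it is found.

**Online write rules:** The Hebbian rule stores order $d/\ln d$ patterns without error [8]. Time-dependent write strengths appear in [9], and [10] bounds the performance of synapses modeled as Markov chains. Such results cover a given rule or family of rules.

**Space and communication lower bounds:** The closest work is by Dagan, Kur and Shamir [11]. They construct distributions on which one-pass linear separation or regression, to a sufficiently small constant error, needs $\Omega(d^2)$ bits. Their results give no capacity formula and do not cover several passes. The memory–sample tradeoffs in [12], [13] concern the estimation of one hidden vector. Here there is no hidden vector, and a protocol may return any point of a large feasible cone. Arjevani and Shamir [14] prove multi-round bounds for distributed optimization under a span assumption, and ask for assumption-free ones.

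### C. Main Contributions

- **Capacity for a fixed number of passes:** Theorem 1 gives the error-free capacity with its leading constant. One pass already beats the Hebbian rule by a factor $\ln\ln d$, and each further pass adds one more iteration of the logarithm.
- **The cost of linear capacity:** Theorem 2 shows that about $\log^* d$ passes, or network traversals, are necessary and sufficient at every load below the full-information limit.
- **Exact recall error:** Theorem 3 gives the least weighted squared error of any one-pass protocol with $o(d^2)$ bits. A variant of the delta rule attains it.
- **A converse for arbitrary protocols:** Lemma 1 shows that, outside a subspace of small dimension, whatever is written while a block of keys is unavailable acts on that block like fresh Gaussian noise.

Three ideas have precedents. Repairing violated constraints with unused coordinates is due to Kim and Roche [15]. Lemma 1 is in the spirit of density-restoring partitions [16]. Iterated logarithms also arise from round elimination for sparse set disjointness [17].

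### D. Organization and Notation

Sec. II states the problem and Sec. III recalls two baselines. Sec. IV presents the protocol and the theorems. Sec. V proves the two capacity converses, Sec. VI gives numerical examples, and Sec. VII concludes. The remaining proofs are in the appendices.

We write $\ell_0(z)=z$ and $\ell_{j+1}(z)=\ln \ell_j(z)$, and $\log^* z$ is the least $j$ with $\ell_j(z)\le1$. The standard normal distribution function is $\Phi$, and $P_U$ is the orthogonal projection onto $U$. "W.h.p." means with probability $1-o(1)$ as $d\to\infty$. In the converses, $o(1)$ terms are uniform over protocols.

## II. Problem Statement

### A. Setting

As in [1], agents sit on a connected graph $\mathcal G=(\mathcal N,\mathcal E)$. Agent $m$ observes a key $k_{m,t}\in\mathbb R^d$ and a value $v_{m,t}$ at times $t=1,\dots,T$, with $T$ known. A row-stochastic matrix $\mathbf W=(w_{n,m})$ defines the set $\mathcal W_n=\{m:w_{n,m}>0\}$ of agents relevant to $n$, and we assume $n\in\mathcal W_n$.

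Fix an agent $n$. It must store $M=|\mathcal W_n|T$ pairs in a memory $x\in\mathbb R^d$, whose response to a key $k$ is $\langle k,x\rangle$. The *load* is $\alpha=M/d$. We consider two classes of protocols. Both may use shared randomness and unlimited computation.

- **Streaming protocols with $p$ passes and $S$ bits.** The streams are played $p$ times in the same order. Between time steps, the state of the whole network, including messages in transit, takes at most $2^S$ values. The next state is any function of the time, the state and the current pairs. The memory $x$ is any function of the final state.
- **Interactive protocols with $R$ rounds and $S$ bits.** Each agent keeps all its own pairs. In each round, each link carries $S$ bits in each direction. Agent $n$ then outputs $x$.

### B. Problem Definition

- **Error-free recall:** The memory is *error-free* if $v_{m,t}\langle k_{m,t},x\rangle>0$ for all $m\in\mathcal W_n$ and $t\le T$. A protocol *succeeds* if this holds with probability at least $1/2$. The *capacity* $M_p(d,S)$ is the largest $M$ for which some streaming protocol succeeds.
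- **Recall error:** Evaluating the DeltaNet cost of [1] at the final memory gives, up to normalization,

$$\mathcal R_n=\frac1T\sum_{t=1}^T\sum_{m\in\mathcal W_n}w_{n,m}\big(\langle k_{m,t},x\rangle-v_{m,t}\big)^2 .$$

### C. Technical Assumptions

**Assumption 1.** The keys are independent $N(0,I_d)$ vectors. The values lie in $\{-1,1\}$ and are independent of the keys.

**Assumption 2.** $\mathcal G$ and $\mathbf W$ are fixed, $d\to\infty$, and $S\ge d\ln^2d$.

No bound on $\|x\|$ is assumed. For vector values, the converses apply to each row of the memory matrix.

## III. Conventional Protocols

### A. Full-Information DDAM

With all pairs available at once, the capacity is $(2+o(1))d$ [3]. For uniform weights, least squares has limiting recall error $(1-1/\alpha)_+$.

### B. Hebbian DDAM

Linear attention takes $x$ proportional to $\sum v_{m,t}k_{m,t}$. Each pair then sees a signal-to-interference ratio of $1/\alpha$. The calculation of [8] gives capacity $(1+o(1))d/(2\ln d)$. With the best scaling, the limiting recall error for uniform weights is $\alpha/(1+\alpha)$.

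## IV. DDAM via the Orthogonal Delta Rule

### A. DDAM-ODR

In the streaming model, the relevant pairs are forwarded to agent $n$ along a routing tree. Using a bounded buffer, it processes them in time order as $(k_i,v_i)$, $i=1,\dots,M$. The protocol has two operations.

**Write pass.** Starting from $x_0=0$, set

$$x_i=x_{i-1}+\beta_i\big(\theta_iv_i-\langle k_i,x_{i-1}\rangle\big)\frac{k_i^\perp}{\|k_i^\perp\|^2}.\tag{1}$$

Here $k_i^\perp$ is the component of $k_i$ orthogonal to $x_{i-1}$, or to a fixed unit vector if $x_{i-1}=0$. The strengths $\beta_i$ and targets $\theta_i$ are fixed in advance.

**Repair step.** Fix a small $\eta>0$. Choose disjoint groups of coordinates of sizes $d_0=\lfloor(1-\eta)d\rfloor$ and $d_j=\lfloor\eta2^{-j}d\rfloor$, $j\ge1$. The initial memory uses group $0$ only. Given the current memory $x$, step $j$ fills group $j$ with

$$x^{(j)}=\frac2{d_j}\sum_{i=1}^M\big(1+2^{1-j}-v_i\langle k_i,x\rangle\big)_+\,v_ik_i^{(j)},\tag{2}$$

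where $k_i^{(j)}$ is the restriction of $k_i$ to that group.

A sum such as (2) takes one pass. In the interactive model, the agents of $\mathcal W_n$ exchange their partial sums, which takes

$$D_n=\max_{m,m'\in\mathcal W_n}\operatorname{dist}_{\mathcal G}(m,m')$$

rounds. In either model $O(d\ln d)$ bits suffice (Appendix C).

### B. Capacity Analysis

Assumptions 1 and 2 are in force throughout.

**Theorem 1.** Fix $p\ge1$, let $S=o(d^2)$, and put $Q=d^2/S$. Then

$$(1-o(1))\frac{d\,\ell_{p+1}(d)}{2\ell_p(d)}\le M_p(d,S)\le(1+o(1))\frac{d\,\ell_{p+1}(Q)}{2\ell_p(Q)} .$$

The two sides agree to first order if $p\ge2$ and $S\le d^{2-\gamma}$ for a fixed $\gamma>0$. They also agree if $p=1$ and $S=d^{1+o(1)}$.

The formula has a simple reading. To fail with probability $e^{-L}$, a pair needs a squared margin of $2L$ times the variance of all later writes. This forces the remaining variance to decay like $e^{-2Li/d}$. It cannot fall much below $1/L$, because new pairs must also overcome what is already stored. One pass therefore holds $d\ln L/(2L)$ pairs. Each repair step then exponentiates the inverse error rate, so $L=\ell_p(d)$ suffices.

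**Theorem 2.** Fix $\alpha\in(0,2)$, let $T=\lfloor\alpha d/|\mathcal W_n|\rfloor$, and let $S\le d^2/\ln d$.

1. The least number of passes of a successful streaming protocol is $(1+o(1))\log^*d$.
2. If $|\mathcal W_n|\ge2$, the least number of rounds of a successful interactive protocol is $D_n(\log^*d+O(1))$.

Thus no constant number of passes or rounds gives linear capacity, however small the load. Raising $S$ from nearly linear to nearly quadratic does not change the leading term.

**Theorem 3.** Let $T/d\to a\in(0,\infty)$, and let $c$ solve

$$c'(s)=\sum_{m\in\mathcal W_n}\frac{w_{n,m}^2}{w_{n,m}+c(s)},\qquad c(a)=a .\tag{3}$$

Every one-pass protocol with $S=o(d^2)$ satisfies $\liminf\mathbb E\mathcal R_n\ge c(0)/a$. The bound is attained by (1) on all $d$ coordinates, with $\theta_i=1$ and strength $w_{n,m}/(w_{n,m}+c(t/d))$ for the pair of agent $m$ at time $t$.

Since $c'<1$ wherever $c>0$, the solution is positive on $[0,a]$. For uniform weights, (3) says that $(1+|\mathcal W_n|c)^2$ has constant derivative $2|\mathcal W_n|$. This gives a closed form.

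**Corollary 1.** For uniform weights on $\mathcal W_n$ and limiting load $\alpha$, the minimal limiting one-pass recall error is $(\sqrt{1+\alpha^2}-1)/\alpha$. It is attained with $\beta_i=(1+\alpha^2+2i/d)^{-1/2}$.

## V. Theoretical Analysis

This section proves the converses in Theorems 1 and 2. Appendix C proves achievability, and Appendix D proves Theorem 3.

Condition on the values, the protocol's randomness, and the data of agents outside $\mathcal W_n$. Replacing each key $k$ by $vk$, we may assume that all values equal $1$. A *block* is a matrix whose rows are keys. In the streaming model, blocks consist of consecutive whole time steps. In this section we normalize the output to a unit vector. An error-free $x$ then satisfies $Kx\ge0$ for every block $K$.

### A. Memory Decomposition

A *test of level* $\Theta>0$ is a measurable family of sets $\mathcal B(h,\sigma)\subset\mathbb R^b$ such that, for $g\sim N(0,I_b)$,

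$$\Pr[h+\sigma g\in\mathcal B(h,\sigma)]\le e^{-\Theta}\quad\text{for all }h\in\mathbb R^b,\ \sigma\ge0 .$$

Given a block $K\in\mathbb R^{b\times d}$, a subspace $U$ and a vector $y$, put

$$h=KP_Uy,\qquad\sigma=\operatorname{dist}(y,U).$$

We call $y$ *typical for* $(K,U)$ if $Ky\notin\mathcal B(h,\sigma)$.

**Lemma 1.** Let $K$ be a standard Gaussian block and $U^0$ a random subspace independent of $K$. Let $\Pi$ take at most $2^S$ values. Let $\mathcal L$ be a random list of at most $e^\Lambda$ vectors that is conditionally independent of $(K,U^0)$ given $\Pi$. Fix an integer $1\le r\le d$ and a test of level

$$\Theta\ge\Lambda+2\ln d+2S/r .$$

Then there is a subspace $U\supseteq U^0$ with $\dim U\le\dim U^0+r$ such that, with probability at least $1-2/d$, every $y\in\mathcal L$ is typical for $(K,U)$. The subspace is a function of $K$, $U^0$, $\Pi$ and fresh independent randomness.

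*Proof:* See Appendix A. ∎

**Nested subspaces.** Suppose a one-pass algorithm reads blocks $K_1,\dots,K_J$, and possibly further rows, and then outputs a list $\mathcal L$. Put $U_0=\{0\}$. Apply Lemma 1 in turn with $K=K_i$, $U^0=U_{i-1}$, and $\Pi$ the state after block $i$. The hypotheses hold because $\mathcal L$ is a function of that state and later rows. We obtain

$$U_0\subseteq U_1\subseteq\dots\subseteq U_J,\qquad\dim U_i\le ir .\tag{4}$$

Each $U_i$ is independent of all rows after block $i$. With probability at least $1-2J/d$, every $y\in\mathcal L$ is typical for every $(K_i,U_i)$.

The next two lemmas are proved in Appendix B.

**Lemma 2.** Let $K$ be a standard Gaussian block with $b\le d$ rows, where $b\to\infty$. Let $U$ be an independent subspace of dimension $o(b)$. With probability $1-e^{-\Omega(b)}$:

1. $\|K\|\le\sqrt d+2\sqrt b$, and $\|Ku\|\le2\sqrt b\,\|u\|$ for all $u\in U$.
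2. Every unit vector $x$ with $Kx\ge0$ has $\operatorname{dist}(x,U)\ge0.1\sqrt{b/d}$.

Moreover, w.h.p. $\|Ku-\mathbf 1\|^2\ge(1-o(1))\,b\,(1+\|u\|^2)$ for all $u\in U$.

**Lemma 3.** For every $\Theta>0$ there is a test of level $\Theta$ with the following property. Suppose $\|K\|\le3\sqrt d$, $y$ is typical for $(K,U)$, and $\|x-y\|\le\rho$ for some $x$ with $Kx\ge0$. Then

$$\Phi\Big(-\frac{1+\|h\|/\sqrt b}{\sigma}\Big)\le\frac{18d\rho^2+2\Theta}{b},\tag{5}$$

where the left side is $0$ if $\sigma=0$.

### B. Bounding a Single Pass

We allow the algorithm to output a long list of approximate solutions. This slack will absorb the later passes.

**Proposition 1.** Fix $\eta>0$ and let $L\to\infty$. Suppose a one-pass algorithm with $S$ bits reads at least $(1+\eta)d\ln L/(2L)$ rows and outputs a list $\mathcal L$ of at most $e^\Lambda$ vectors in the unit ball. If

$$\rho^2+S/d^2+\Lambda/d\le e^{-L},$$

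then w.h.p. no $y\in\mathcal L$ is within distance $\rho$ of an error-free unit vector.

*Proof:* Note that $L\le\ln d$. Let $K_1,\dots,K_J$ be the first $J=\lceil(1+\eta/2)L\ln L/2\rceil$ blocks of $b=(1+o(1))d/L^2$ rows each. Let $K'$ be a subsequent block whose number of rows has order $d\ln L/L$.

Construct (4) with $r=\lceil d/L^4\rceil$ and the test of Lemma 3 at level $\Theta=5L^4de^{-L}$. Then $\dim U_J=o(b)$. So w.h.p. all typicality statements hold, and items 1 and 2 of Lemma 2 hold for each $(K_i,U_{i-1})$ and for $(K',U_J)$.

On this event, suppose $y\in\mathcal L$ is within $\rho$ of an error-free unit vector. Put $\sigma_i=\operatorname{dist}(y,U_i)$ and $h_i=K_iP_{U_i}y$. The right side of (5) is $O(L^6e^{-L})$, so

$$1+\|h_i\|/\sqrt b\ge\kappa\sigma_i,\qquad\kappa^2=(2-o(1))L .$$

Split $P_{U_i}y$ into $P_{U_{i-1}}y$ and an orthogonal increment of squared length $\sigma_{i-1}^2-\sigma_i^2$. Item 1 of Lemma 2 gives

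$$\|h_i\|/\sqrt b\le2+(1+o(1))L\sqrt{\sigma_{i-1}^2-\sigma_i^2}.$$

Combining the two bounds,

$$\sigma_{i-1}^2-\sigma_i^2\ge(1-o(1))L^{-2}(\kappa\sigma_i-3)_+^2 .\tag{6}$$

Item 2, applied to $K'$, gives $(\sigma_J+\rho)^2=\Omega(\ln L/L)$, and hence $\sigma_J^2=\Omega(\ln L/L)$. Therefore $\kappa\sigma_i\ge\kappa\sigma_J\to\infty$, and (6) becomes $\sigma_{i-1}^2\ge(1+(2-o(1))/L)\,\sigma_i^2$. Iterating,

$$1\ge\sigma_0^2\ge\sigma_J^2\,e^{(2-o(1))J/L}\ge L^{\eta/2-o(1)},$$

a contradiction. ∎

### C. Eliminating Passes and Rounds

In a *blackboard protocol*, each message is a function of the earlier messages and of one block, which it *reads*. The order of reading and the message lengths are fixed. Given any prefix of the transcript, the blocks remain independent, because the inputs consistent with that prefix form a product set.

**Proposition 2.** Consider a blackboard protocol with at most $S'$ bits in total, where $S'\ge d\ln^2 d$ and $Q'=d^2/S'\to\infty$. Suppose it is divided into phases $0,1,\dots,J$, with $J\ge1$, such that:

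- phase $l\ge1$ does not read block $m_l$, which has $b\le d$ rows, and $m_l\ne m_{l+1}$;
- the unit output $x$ is a function of the transcript and the blocks other than $m_J$;
- $\ell_J(Q')\ge10^5A^2$, where $A=d/b$.

Then there is a list $\mathcal L$ of at most $\exp(dQ'^{-1/3})$ vectors in the unit ball, determined by the phase-0 transcript, block $m_1$ and independent randomness, such that w.h.p.

$$x\text{ error-free}\ \Longrightarrow\ \operatorname{dist}(x,\mathcal L)\le10\sqrt{A/\ell_J(Q')} .$$

If, in addition, phase $0$ does not read some block $m_0\ne m_1$ with $b$ rows, then $x$ is error-free with probability $o(1)$.

*Proof:* Write $\ell_j=\ell_j(Q')$ and $\rho_j=10\sqrt{A/\ell_j}$. Put

$$r=\lceil d/\sqrt{Q'}\rceil,\qquad\Lambda=r\ln(3Q'),\qquad\Theta=dQ'^{-1/3}.$$

For large $d$ these satisfy the level condition of Lemma 1 with $S'$ in place of $S$. Starting from $\mathcal L_0=\{x\}$, we build lists $\mathcal L_j$ that are within $\rho_j$ of $x$ whenever $x$ is error-free.

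At step $j$, let $l=J+1-j$, let $K$ be block $m_l$, and let $\Pi$ be the transcript before phase $l$. By induction, $\mathcal L_{j-1}$ is a function of the transcript through phase $l$, blocks other than $K$, and independent randomness. Phase $l$ does not read $K$. Hence $\mathcal L_{j-1}$ is conditionally independent of $K$ given $\Pi$.

Apply Lemma 1 with $U^0=\{0\}$ and the test of Lemma 3 to obtain $U$. Let $\mathcal L_j$ be a $1/Q'$-net of the unit ball of $U$, of size at most $e^\Lambda$. It depends only on $\Pi$, block $m_l$ and independent randomness. Since consecutive phases omit different blocks, this is what the next step requires.

Take $y\in\mathcal L_{j-1}$ with $\|x-y\|\le\rho_{j-1}$. If $\|K\|\le3\sqrt d$, then $1+\|h\|/\sqrt b\le4\sqrt A$. Using (5) and $\Phi(-u)\ge\frac14e^{-u^2}$,

$$e^{-16A/\sigma^2}\le72A\rho_{j-1}^2+8AQ'^{-1/3}\le7208A^2\ell_{j-1}^{-1/3}\le e^{-\ell_j/4}.$$

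The last step uses $\ell_{j-1}=e^{\ell_j}$ and $\ell_j\ge10^5A^2$. Thus $\sigma\le8\sqrt{A/\ell_j}$, and

$$\operatorname{dist}(x,\mathcal L_j)\le\rho_{j-1}+\sigma+1/Q'\le\rho_j .$$

Take $\mathcal L=\mathcal L_J$. The total failure probability is $J(2/d+e^{-\Omega(b)})=o(1)$, because $J\le\log^*d$ and $A\le\ln d$.

Under the additional hypothesis, the last subspace $U$ is independent of block $m_0$ and has dimension $o(b)$. By Lemma 2, w.h.p. an error-free $x$ is at distance at least $0.1/\sqrt A$ from $U$. This exceeds $\rho_J$, which proves the last claim. ∎

### D. Completing the Converses

Split the stream into at most $p+2$ consecutive blocks and record the state after each reading of a block. This gives a blackboard protocol with $S'=(p+2)^2S$.

Let $(i,j)$ denote the reading of block $i$ in pass $j$. For a given $J\le p$, cut the run into phases after each of the readings

$$(J,p+1-J),\ (J-1,p+2-J),\ \dots,\ (1,p).$$

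The phase that follows $(i,p+1-i)$ does not read block $i$. So the first two conditions of Proposition 2 hold with $m_l=J+1-l$, provided these blocks have a common size $b\le d$.

**Converse of Theorem 1.** Suppose $M\ge(1+2\eta)d\,\ell_{p+1}(Q)/(2\ell_p(Q))$ for a fixed $\eta>0$. For $p=1$, apply Proposition 1 with $\mathcal L=\{x\}$, $\rho=\Lambda=0$ and $L=\ln Q$.

For $p\ge2$, take $J=p-1$. Let blocks $1,\dots,p-1$ have $(1+o(1))d/\ell_p(Q)$ rows each, and let block $p$ hold the remaining $(1-o(1))M$ rows. Then $A=(1+o(1))\ell_p(Q)$, and Proposition 2 gives a list $\mathcal L$ with

$$\rho^2=O\big(\ell_p(Q)/\ell_{p-1}(Q)\big),\qquad\Lambda/d=O(Q^{-1/3}).$$

Phase $0$ ends at $(p-1,2)$, so it reads block $p$ only once. Condition on the first $p-1$ blocks and the auxiliary randomness. Then $\mathcal L$ is a function of the state at the end of the first pass, so it is the output of a one-pass algorithm on block $p$. Proposition 1 applies with $L=(1-o(1))\ell_p(Q)$. Hence $x$ is error-free with probability $o(1)$. ∎

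**Converse of Theorem 2, passes.** We may assume $p\le\log^*d$. Take $J=p$, and let blocks $1,\dots,p+1$ have a common size $b\le d$ of order $d/p$. Phase $0$ does not read block $p+1$. Here $A=O(p)$ and $Q'\ge\ell_2(d)$. By the last claim of Proposition 2, success requires

$$p\ge\log^*Q'-\log^*(10^5A^2)=(1-o(1))\log^*d .\qquad∎$$

**Converse of Theorem 2, rounds.** We may assume $1\le R\le D_n\log^*d$. The blocks are the agents' data sets, so $A=O(1)$. With $S'=2|\mathcal E|RS$ we again have $Q'\ge\ell_2(d)$.

Let $m_0,m_1,\dots$ alternate between two agents of $\mathcal W_n$ at distance $D_n$. Let $\mathcal M_l$ be the set of messages sent by any agent $i$ in a round

$$\tau\le lD_n+\operatorname{dist}_{\mathcal G}(m_l,i).$$

By the triangle inequality, $\mathcal M_{l-1}\subseteq\mathcal M_l$, and $\mathcal M_l$ contains every message on which one of its members depends. Agent $m_0$ sends nothing in $\mathcal M_0$. Agent $m_l$ sends nothing in $\mathcal M_l\setminus\mathcal M_{l-1}$, since its threshold is $lD_n$ in both sets.

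So $\mathcal M_0$ and these differences, each ordered by round, form valid phases. Choose $J\in\{\lceil R/D_n\rceil,\lceil R/D_n\rceil+1\}$ with $m_J\ne n$. Then $\mathcal M_J$ contains all messages. By Proposition 2, success requires $J\ge\log^*d-O(1)$. ∎

## VI. Numerical Examples

The table evaluates the limiting recall errors of Sec. III and Corollary 1. The entries come from the closed forms, not from simulations.

| Load $\alpha$ | Hebbian | Best one-pass protocol with $o(d^2)$ bits | Full information |
|---|---|---|---|
| 0.25 | 0.200 | 0.123 | 0 |
| 0.5 | 0.333 | 0.236 | 0 |
| 1 | 0.500 | 0.414 | 0 |
| 2 | 0.667 | 0.618 | 0.500 |

As the load tends to zero, the best such protocol halves the Hebbian error, while the full-information error is zero.

## VII. Conclusion

We determined the error-free capacity of DDAM for a fixed number of passes, the number of passes or rounds needed for linear capacity, and the exact one-pass recall error. Protocols that keep a few vectors attain these limits.

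One gap remains in Theorem 1. For a single pass and $S=d^{2-\gamma}$ with $\gamma<1$, the bounds differ by the factor $1/\gamma$. The results are asymptotic, and the iterated logarithms converge slowly. They also depend on a linear read-out and Gaussian keys. Correlated keys and nonlinear feature maps are left open.

## Appendix A: Proof of Lemma 1

For each value $\pi$ of $\Pi$, draw $d^2$ independent lists $\mathcal L^\pi_1,\dots,\mathcal L^\pi_{d^2}$ from the law of $\mathcal L$ given $\Pi=\pi$. Also draw a uniform index $I\in\{1,\dots,d^2\}$. These draws are the fresh randomness.

Starting from $U^0$, scan $\mathcal L_1^\Pi,\mathcal L_2^\Pi,\dots$. At step $i$, suppose fewer than $r$ vectors have been added and $\mathcal L_i^\Pi$ contains a vector that is not typical for $(K,U^{i-1})$. Then add the first such vector to the span to obtain $U^i$. Otherwise put $U^i=U^{i-1}$. Define $U=U^{I-1}$.

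We first bound the probability that $r$ vectors are added. Condition on $U^0$ and all sampled lists, which leaves $K$ standard Gaussian. Fix a value $\pi$ and vectors $y_1,\dots,y_r$ from its lists. There are at most $2^S(d^2e^\Lambda)^r$ such choices. Let $V_j=U^0+\operatorname{span}(y_1,\dots,y_j)$.

The event that $y_j$ is not typical for $(K,V_{j-1})$ is determined by $KP_{V_j}$. Given $KP_{V_{j-1}}$, the vector $Ky_j$ has the law of $h+\sigma g$, so this event has conditional probability at most $e^{-\Theta}$. A union bound shows that $r$ vectors are added with probability at most

$$2^S(d^2e^\Lambda)^re^{-r\Theta}\le e^{-S}\le1/d .$$

By conditional independence, $(K,U,\mathcal L)$ has the same law as $(K,U,\mathcal L_I^\Pi)$. If fewer than $r$ vectors are added in the whole scan, then $\mathcal L_I^\Pi$ contains an atypical vector only if a vector is added at step $I$. The scan is independent of $I$, so this has probability at most $r/d^2\le1/d$. ∎

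## Appendix B: Proofs of Lemmas 2 and 3

**Lemma 2.** For $s\le b$, the singular values of a $b\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ [18]. Applying this to $K^\top$ and to $K$ restricted to $U$ gives item 1. It also gives the last claim, because $\mathbb E\|P_UK^\top\mathbf 1\|^2=o(b^2)$.

For a fixed unit vector $u$, the norm $\|(Ku)_-\|$ of the negative part is a 1-Lipschitz function of a standard Gaussian vector, with second moment $b/2$. It therefore exceeds $0.6\sqrt b$ with probability $1-e^{-\Omega(b)}$. Take a union bound over a $0.1$-net of the unit sphere of $U$, of size at most $21^{\dim U}$. With item 1, this yields $\|(Ku)_-\|\ge0.4\sqrt b\,\|u\|$ for all $u\in U$.

Now let $u=P_Ux$ and $\tau=\|x-u\|$. Since $Kx\ge0$,

$$0.4\sqrt b\,(1-\tau)\le\|K(x-u)\|\le3\sqrt d\,\tau,$$

which gives item 2. ∎

**Lemma 3.** Let $Z(z)$ count the entries of $z$ that are at most $-1$. Put $\mu=\mathbb EZ(h+\sigma g)$ and

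$$\mathcal B(h,\sigma)=\{z:Z(z)\le\mu/2-\Theta\}.$$

The count is a sum of independent indicators, so $\mathbb Ee^{-Z}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$. By Markov's inequality the test has level $\Theta$.

For typical $y$ we have $\mu\le2Z(Ky)+2\Theta$, and $Z(Ky)\le\|K(x-y)\|^2\le9d\rho^2$. Finally, $u\mapsto\Phi(-u)$ is decreasing and is convex on $[0,\infty)$. Hence

$$\mu\ge\sum_j\Phi\Big(-\frac{1+|h_j|}\sigma\Big)\ge b\,\Phi\Big(-\frac{1+\|h\|/\sqrt b}\sigma\Big).\qquad∎$$

## Appendix C: Achievability in Theorems 1 and 2

**Rounding.** All stored and transmitted numbers are rounded to $O(\ln d)$ bits. This changes each update by at most $d^{-5}$ in norm, unless some $\|k_i^\perp\|<1$ or some key or iterate has norm above $d$. In that case the protocol outputs $0$, which affects the bounds below by $o(1)$.

**Structure of a write pass.** Again take all values equal to $1$, and let $d'$ be the number of coordinates in use. Write $k_i=g_i\hat x_{i-1}+\chi_iu_i$, where $\hat x_{i-1}$ is the unit vector used in (1) and $u_i$ is a unit vector orthogonal to it.

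The scalars $g_i\sim N(0,1)$ and $\chi_i^2\sim\chi^2_{d'-1}$ are all independent. Given all these scalars and the earlier keys, $u_i$ is uniform on the unit sphere of $\hat x_{i-1}^\perp$. It is therefore centered and sub-Gaussian with variance proxy $1/(d'-1)$.

The update is $s_iu_i$, where $s_i=\beta_i(\theta_i-\|x_{i-1}\|g_i)/\chi_i$. Consequently $\|x_i\|$ is within $d^{-5}$ of $(\|x_{i-1}\|^2+s_i^2)^{1/2}$, and

$$\langle k_i,x_M\rangle=\beta_i\theta_i+(1-\beta_i)\|x_{i-1}\|g_i+\sum_{j>i}s_j\langle k_i,u_j\rangle+O(\|k_i\|d^{-4}).\tag{7}$$

**Lemma 4.** Let $L\to\infty$, $L\le\ln d$ and $M\le(1-\eta)d_0\ln L/(2L)$. Run (1) on group $0$ with

$$\beta_i=1,\qquad\theta_i^2=\lambda e^{-\lambda i/d_0},\qquad\lambda=2(1+\eta)L .$$

Conditionally on an event of probability $1-o(1)$, for all $i$ and $z\ge0$,

$$\Pr[\langle k_i,x_M\rangle\le2-z]\le e^{-(1+\eta/2)L-z^2/4}.$$

*Proof:* Condition on the scalars. W.h.p. all $\chi_j^2$ and $g_j^2+\chi_j^2$ equal $(1+o(1))d_0$, and $\sum_jg_j^2\le d_0\ln L/L$. For $0\le i\le M$,

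$$\sum_{j>i}\theta_j^2\le d_0\theta_i^2/\lambda,\qquad\theta_i^2/\lambda\ge L^{\eta^2-1}\gg\ln L/L .$$

Put $\bar s_j=(\theta_j+2|g_j|)/\chi_j$. The triangle inequality gives $\sum_{j>i}\bar s_j^2\le(1+o(1))\theta_i^2/\lambda$. The case $i=0$ shows by induction that $\|x_j\|\le2$ and $|s_j|\le\bar s_j$ for all $j$.

The martingale sum in (7) is thus sub-Gaussian with variance proxy $\tau_i^2=(1+o(1))\theta_i^2/\lambda\le2$. The probability in question is at most $\exp(-(\theta_i-3+z)^2/(2\tau_i^2))$. The claim follows because $\min_i\theta_i\to\infty$. ∎

After $j$ repair steps, define the deficit

$$e_j=\frac1d\sum_i\big(1+2^{-j}-\langle k_i,x\rangle\big)_+^2 .$$

**Lemma 5.** There is $C=C(\eta)$ with the following property. Let $M\le2d$, $1\le J\le\log^*d$ and $z=\max\{1,\ell_J(d)\}$. Suppose the initial memory depends only on group $0$ and has $e_0\le1/(Cz)$. Then $J$ repair steps give an error-free memory with probability at least $1-e^{-z}-o(1)$.

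*Proof:* At step $j$, let $f\ge0$ be the vector of positive parts in (2), so that $\|f\|^2=de_{j-1}$. Let $G$ be the $M\times d_j$ matrix of key coordinates in group $j$, which is independent of $f$.

If $f\ne0$, put $g=G^\top f/\|f\|$. Then $g$ is standard Gaussian and independent of $P_{f^\perp}G$. The margins change by

$$\frac2{d_j}GG^\top f=\frac{2\|g\|^2}{d_j}f+\frac{2\|f\|}{d_j}P_{f^\perp}Gg .$$

W.h.p. $d_j/2\le\|g\|^2\le2d_j$ at all $J$ steps. The first term then lifts every margin to at least $1+2^{1-j}$. Given $g$, each entry of the second term is a centered Gaussian with variance at most $\sigma^2=16\cdot2^je_{j-1}/\eta$.

Allowing for rounding, a new deficit requires this noise to fall below $-\Delta$, where $\Delta=2^{-j-1}$. Put $C_1=256/\eta$ and $\bar e_0=1/(Cz)$, and define

$$u_j=\frac1{C_18^j\bar e_{j-1}},\qquad\bar e_j=e^{-u_j}.$$

Let $z_1=z$ and $z_{j+1}=e^{z_j}$. Choose $C_2\ge1$ such that $e^{C_2j}\ge C_18^{j+1}(1+C_2(j+1))$ for all $j\ge1$, and set $C=8C_1(1+C_2)$. Induction gives $u_j\ge z_j+C_2j$.

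If $e_{j-1}\le\bar e_{j-1}$, then $\Delta^2/(2\sigma^2)\ge2u_j$ and $\sigma\le1$. For standard normal $\xi$,

$$\mathbb E(\sigma\xi-\Delta)_+^2\le\tfrac12\sigma^2e^{-\Delta^2/(2\sigma^2)}.$$

So $e_j$ has conditional mean at most $e^{-2u_j}$, and it exceeds $\bar e_j$ with probability at most $e^{-u_j}$. These probabilities sum to at most $e^{-z}$. At the last step $u_J\ge z_J\ge\ln d$, so $e_J>0$ has conditional probability at most $Me^{-2u_J}\le2/d$. ∎

**Achievability in Theorem 1.** Apply Lemma 4 with $L=\ell_p(d)$. For $p=1$, a union bound shows that the memory is error-free w.h.p.

For $p\ge2$, integrating the tail bound gives conditional mean at most $4e^{-(1+\eta/2)L}$ for $e_0$. Hence w.h.p. $e_0\le\ell_{p-1}(d)^{-1-\eta/4}$, and Lemma 5 applies with $J=p-1$. Letting $\eta\to0$ proves the bound. ∎

**Achievability in Theorem 2.** Choose $\eta$ with $\alpha<2(1-\eta)$, and let $K$ hold the group-0 coordinates of all keys. We use the following consequence of Gardner's formula [4], [5]: at any limiting load below $2$, there is a constant $\kappa>0$ such that w.h.p. some unit vector has all margins at least $\kappa$.

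Thus $F(x)=\frac12\|(2\cdot\mathbf 1-Kx)_+\|^2$ vanishes at a point of norm $2/\kappa$. It is convex and w.h.p. $9d$-smooth. After $J_0$ gradient steps of size $1/(9d)$ from $0$, we have $e_0=2F/d\le36/(\kappa^2J_0)+o(1)$. A constant $J_0$ therefore gives $e_0\le1/C$.

Lemma 5 with $J=\log^*d$ then gives success probability at least $1-1/e-o(1)>1/2$. Each of the $J_0+J$ steps takes one pass or $D_n$ rounds. ∎

## Appendix D: Proof of Theorem 3

Write $w_m=w_{n,m}$ and $\beta_m(s)=w_m/(w_m+c(s))$. By (3),

$$\sum_mw_m(1-\beta_m)^2+c\sum_m\beta_m^2=\sum_m\frac{w_mc}{w_m+c}=1-c' .\tag{8}$$

**Achievability.** Use (7) with $d'=d$, and put $\psi_i=1+\|x_i\|^2$. Given the past, $s_i^2$ has mean $\beta_i^2\psi_{i-1}/(d-3)$. So for a pair with time stamp $sd$ we have $\mathbb E\psi_i=\psi(s)+o(1)$, where

$$\psi'=\psi\sum_m\beta_m^2,\qquad\psi(0)=1 .$$

Given the first $i$ keys, the sum in (7) is centered, with variance at most

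$$\frac{\|k_i\|^2}{d-1}\,\psi_i\Big(\frac{\psi(a)}{\psi(s)}-1+o(1)\Big).$$

Also $\mathbb E[\|k_i\|^2\psi_i]=(d+O(1))\,\mathbb E\psi_{i-1}$. If the pair belongs to agent $m$, its mean squared error is therefore at most

$$(1-\beta_m(s))^2\psi(s)+\psi(a)-\psi(s)+o(1).$$

By (8), the $w_m$-weighted sum of these bounds is $\psi(a)-(c\psi)'(s)+o(1)$. Its average over $[0,a]$ is $c(0)/a+o(1)$, because $c(a)=a$.

**Converse.** Fix a small $\eta>0$. Let $\tilde c$ solve the differential equation in (3) with $\tilde c(a)=a-\eta$. It is positive on $[0,a]$, and $\tilde c(0)\to c(0)$ as $\eta\to0$.

Cut the stream into $J$ blocks of $(\delta+o(1))d$ time steps, where $\delta=a/J$ is a small constant. For a vector $z$ indexed by the rows of a block, let $\|z\|_w^2=d^{-1}\sum_jw_{m(j)}z_j^2$, where $m(j)$ is the agent of row $j$. Consider the sets

$$\mathcal B(h,\sigma)=\big\{z:\|z-\mathbf 1\|_w^2<(1-\eta)\big(\|h-\mathbf 1\|_w^2+\delta\sigma^2\big)\big\}.$$

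They form a test of level $\Omega(d)$. Indeed, with probability $1-e^{-\Omega(d)}$, uniformly in $h$,

$$\|g\|_w^2\ge(1-\eta/2)\delta,\qquad\langle h-\mathbf 1,g\rangle_w\ge-\tfrac12\eta\sqrt\delta\,\|h-\mathbf 1\|_w,$$

and these two inequalities imply $h+\sigma g\notin\mathcal B(h,\sigma)$.

Construct (4) with $\mathcal L=\{x\}$ and $r=\lceil\sqrt S\rceil=o(d)$. The level required by Lemma 1 is $o(d)$. Now put $\psi_i=1+\|P_{U_i}x\|^2$, $h_i=K_iP_{U_i}x$ and $c_i=\tilde c(i\delta)$. By typicality, w.h.p.

$$\frac Td\,\mathcal R_n\ge(1-\eta)\sum_{i=1}^J\Big(\|h_i-\mathbf 1\|_w^2+\delta(\psi_J-\psi_i)\Big).\tag{9}$$

Write $h_i=K_iP_{U_{i-1}}x+z$. Item 1 of Lemma 2 gives $\|z\|^2\le(1+O(\sqrt\delta))\,d\,(\psi_i-\psi_{i-1})$. In each row use the inequality

$$w(e+z)^2+c_iz^2\ge\frac{wc_i}{w+c_i}\,e^2 .$$

Apply the last claim of Lemma 2 to the rows of each agent, and use the last equality in (8) for $\tilde c$. This gives

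$$\|h_i-\mathbf 1\|_w^2\ge\big(\delta-(c_i-c_{i-1})-O(\delta^2)\big)\psi_{i-1}-\big(c_i+O(\sqrt\delta)\big)(\psi_i-\psi_{i-1}).$$

The sum in (9) now telescopes. It is at least

$$a\psi_J-(c_J\psi_J-c_0\psi_0)-O(\sqrt\delta)\psi_J=\tilde c(0)+\big(\eta-O(\sqrt\delta)\big)\psi_J .$$

For small $\delta$ this is at least $\tilde c(0)$. Hence $\liminf\mathbb E\mathcal R_n\ge(1-\eta)\tilde c(0)/a$. Letting $\eta\to0$ completes the proof. ∎
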